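# Estimating the extreme value index from one, two or three residual coefficients of variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information carried by $d$ points of the plot of the residual coefficient of variation is studied for untransformed generalized Pareto samples. The local minimax rate for the extreme value index $\xi$ is found for every $d$ and every real $\xi$, and the lower bounds allow the thresholds to be chosen sequentially. The rate $\sqrt n$ is attainable with one point exactly when $\xi<1/4$, with two exactly when $\xi<1/2$, and with three always. Under the usual condition of negligible bias, the three-point estimator is asymptotically normal in every maximum domain of attraction. It leads to a multiple threshold test that needs neither finite moments nor a transformation of the data.

## 1. Introduction

Balkema and de Haan [3] and Pickands [13] prove that the excesses over a high threshold approximately follow a generalized Pareto distribution (GPD) exactly when the distribution function $F$ lies in a maximum domain of attraction, written $F\in D(H_\xi)$. The tail of $\mathrm{GPD}(\xi,\psi)$ is $(1+\xi x/\psi)^{-1/\xi}$, where $\psi>0$ is a scale and $\xi$ is the *extreme value index*. For $\xi<1/2$ its excesses over any threshold have coefficient of variation (CV) equal to $(1-2\xi)^{-1/2}$. Gupta and Kirmani [9] use this *residual CV* to characterize distributions.

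Let $X_1>\dots>X_{n+1}$ be an ordered sample. For a rank $k\le n$ put
$$
B_k=\sum_{i\le k}(X_i-X_{k+1}),\qquad A_k=\sum_{i\le k}(X_i-X_{k+1})^2,\qquad cv_k^2=\frac{kA_k}{B_k^2}-1 .
$$
The *CV-plot* is the map $k\mapsto cv_k$. It does not depend on location or scale. Other conventions for the divisor give one-to-one functions of $cv_k$.

Del Castillo *et al.* [6] introduce this plot and use several of its points to test exponentiality. Del Castillo and Padilla [7] extend the method to the GPD with $\xi<1/4$, where the fourth moment is finite. For heavier tails they first estimate $\xi$ and $\psi$ by other means and then transform the data. The recent review of Belzile and Davison [5] still points to the constraint $\xi<1/4$ as a limitation. Here we determine how far the untransformed plot can go.

A *$d$-threshold procedure* reads the CV-plot at $d$ ranks and sees nothing else of the sample. Each rank may depend on $n$, on independent randomization and on the values already read. For GPD samples, the best order of error of such a procedure near $\xi$ turns out to be $1/r_n$, where $r_n=r_n(d,\xi)$ is given in Table 1.

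| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\xi<1/4$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| $\xi=1/4$ | $\sqrt{n/\log n}$ | $\sqrt n$ | $\sqrt n$ |
| $1/4<\xi<1/2$ | $n^{1-2\xi}$ | $\sqrt n$ | $\sqrt n$ |
| $\xi=1/2$ | $\log^2 n$ | $\sqrt{n/\log n}$ | $\sqrt n$ |
| $1/2<\xi<1$ | $\log n$ | $n^{1-\xi}$ | $\sqrt n$ |
| $\xi=1$ | $\log n$ | $\log^2n$ | $\sqrt n$ |
| $\xi>1$ | $1$ | $\log n$ | $\sqrt n$ |

*Table 1. Local minimax rates. The entry 1 means that no estimator is consistent throughout a neighbourhood of $\xi$.*

The reason is that the largest observations enter the rest of the plot only through their sum and their sum of squares. These become too noisy at $\xi=1/2$ and $\xi=1/4$ respectively, and each then costs one threshold.

Albrecher *et al.* [1] obtain the limit laws of a single sample CV under heavy tails, so the fluctuations behind the first column are known. Arendarczyk *et al.* [2] invert the equivalent Greenwood statistic to get tests and intervals for $\xi$. To our knowledge, the lower bounds slower than $\sqrt n$ and the estimators with two and three thresholds are new. Asymptotically normal estimators for all real $\xi$ have long been available from the order statistics themselves, see [13] and [8]. The version based on residual means in Li and Polak [11] is shown to be normal for $\xi<1/2$.

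Section 2 proves the lower bounds. Section 3 constructs estimators that attain them, together with a multiple threshold test. Section 4 discusses the consequences for the Danish fire insurance data.

## 2. Lower bounds

Throughout the paper,
$$
g_k(\gamma)=\sum_{i\le k}i^{-\gamma},\qquad h_k(\gamma)=\sum_{i\le k}i^{-\gamma}\log(ek/i).
$$
Comparison with integrals gives
$$
r_n(2,\xi)\asymp\frac{h_n(\xi)}{g_n(2\xi)^{1/2}},\qquad r_n(1,\xi)\asymp\frac{h_n(2\xi)}{g_n(4\xi)^{1/2}}\quad(\text{the second for }\xi\le1).\tag{1}
$$

Let $E_i$ be iid standard exponential variables and $\Gamma_i=E_1+\dots+E_i$. We may write $X_i=U(\Gamma_{n+2}/\Gamma_i)$, where $U(t)=F^{-1}(1-1/t)$. For the GPD this is an increasing affine image of $(\Gamma_i^{-\xi}-1)/\xi$, read as $-\log\Gamma_i$ when $\xi=0$. We use that sequence instead of the sample.

The event
$$
\mathcal G=\{1/C_0\le\Gamma_i/i\le C_0\text{ for all }i\}
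$$
has probability close to one when $C_0$ is large. Generic constants $c,C$ may depend on $C_0$ and $\xi$. On $\mathcal G$, for all large $j$,
$$
B_j\asymp g_j(\xi),\qquad\text{and}\qquad A_j\asymp g_j(2\xi)\ \text{ if }\xi>0.\tag{2}
$$
Indeed, $B_j=\int_{\Gamma_1}^{\Gamma_{j+1}}N(t)t^{-\xi-1}dt$, where $N(t)=\#\{i:\Gamma_i\le t\}\asymp t$. For $\xi>0$, the excess $X_i-X_{j+1}$ is at most $Ci^{-\xi}$ and has this order when $i\le cj$.

The first result says that the sum and the sum of squares of a Pareto sample can be moved slightly without being noticed. Its proof splits a smooth component off a density, a standard device for limit theorems in total variation, see [4].

**Lemma 1.** *Let $\xi>0$ and let $\Pi_1,\dots,\Pi_M$ be iid with $\Pr\{\Pi_i>y\}=y^{-1/\xi}$, $y\ge1$. Put $w_j=g_M(2j\xi)^{1/2}$ for $j=1,2$, and let $\mu_M$ be the law of*
$$
\Big(\frac{\sum\Pi_i}{M^{\xi}w_1},\ \frac{\sum\Pi_i^2}{M^{2\xi}w_2}\Big).
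$$
*Let $\Phi_M$ be an injective map from a Borel set $\mathcal K_M\subset\mathbb R^2$ to $\mathbb R^2$ that agrees with a $C^1$ map on each of finitely many Borel pieces. Suppose that, uniformly on $\mathcal K_M$ as $M\to\infty$, the displacement $\Phi_M(s)-s$ tends to 0 and the Jacobian determinant tends to 1. Then*
$$
\mu_M(\Phi_M\mathcal B)\ge\mu_M(\mathcal B)-o(1)
$$
*uniformly over Borel sets $\mathcal B\subset\mathcal K_M$.*

*Proof.* First we show that translations tending to zero change $\mu_M$ by $o(1)$ in total variation.

Classify the variables by the intervals $[2^t,2^{t+1})$, $t\ge0$, and pair the members of each class. Given the classes, the variables $\Pi_i/2^t$ are independent with a fixed density on $[1,2)$. For a pair $y,y'$ of them, $(y+y',y^2+y'^2)$ has a density bounded below on some open square. Its law is therefore a mixture in which a fixed density $\phi^2$, with $\phi\in C^1_c$, has a fixed positive weight.

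Let $N_t$ be the number of pairs of class $t$ drawn from $\phi^2$, and condition on everything except the values of these pairs. Put $\Sigma_j=\sum_tN_t4^{jt}$. Adding $(u_12^t/\Sigma_1,\ u_24^t/\Sigma_2)$ to each such vector of class $t$ translates $(\sum\Pi_i,\sum\Pi_i^2)$ by $(u_1,u_2)$. The squared Hellinger distance is subadditive over independent coordinates, so the translation costs at most
$$
C(u_1^2/\Sigma_1+u_2^2/\Sigma_2)
$$
in that distance.

Let $m_t=M2^{-t/\xi}$ and fix a large $m^*$. By Chebyshev's inequality, $\Pr\{N_t<cm_t\}\le C/m_t$ whenever $m_t\ge m^*$. These probabilities sum to at most $C/m^*$. Outside the corresponding events,
$$
\Sigma_j\ge c\sum_{m_t\ge m^*}m_t(M/m_t)^{2j\xi}\ge c(m^*)\,M^{2j\xi}w_j^2 .
$$
Letting $M$ and then $m^*$ tend to infinity proves the claim on translations.

Now let $\eta=\sup|\Phi_M(s)-s|$ and choose $\epsilon\to0$ with $\eta=o(\epsilon)$. Let $q$ be the density of $\mu_M*N(0,\epsilon^2I)$. By the claim, $q$ is within $o(1)$ of $\mu_M$ in total variation. It also inherits from the normal density the bound
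$$
\int\sup_{|u|\le\eta}|q(s+u)-q(s)|\,ds=O(\eta/\epsilon).
$$
A change of variables gives $\int_{\Phi_M\mathcal B}q\ge\int_{\mathcal B}q-o(1)$. ∎

**Theorem 2.** *Fix $d\ge1$ and $\xi\in\mathbb R$, and let $\delta=\delta_n>0$ satisfy $r_n(d,\xi)\delta_n\to0$. Then the total variation distance between the laws of the $d$ readings under $\mathrm{GPD}(\xi,1)$ and under $\mathrm{GPD}(\xi+\delta_n,1)$ tends to zero, uniformly over all $d$-threshold procedures.*

*Proof.* If $r_n=\sqrt n$, the whole plots are indistinguishable. For $\xi\ne0$ the plot is a function of the variables $|\xi|\,i\log(\Gamma_{i+1}/\Gamma_i)$, $i\le n$, which are iid exponential with mean $|\xi|$. Each has squared Hellinger distance $O(\delta^2)$ between the two hypotheses. For $\xi=0$ the same bound holds for each observation, since the Fisher information of $\mathrm{GPD}(\gamma,1)$ is bounded for $0\le\gamma\le1$.

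There remain the cases $d=1$, $\xi\ge1/4$ and $d=2$, $\xi\ge1/2$. We condition on any randomization and take $X_i=\Gamma_i^{-\xi}$. The plan is to move the largest observations so that they cancel the change of index exactly. The case $d=1$, $\xi>1$ is postponed to the end of Step 2.

*Step 1: coupling.* Take $M=\lfloor n^{1/4}\rfloor$ if $(d,\xi)$ is $(1,1/4)$ or $(2,1/2)$. Otherwise let $M\to\infty$ so slowly that $M\delta r_n\to0$. Then $g_M(4\xi)\asymp g_n(4\xi)$, and $g_M(2\xi)\asymp g_n(2\xi)$ when $d=2$. From (1),
$$
M\delta\log n\to0,\qquad \delta h_n(2\xi)=o(w_2),\qquad \delta h_n(\xi)=o(w_1)\ \text{ if }d=2 .\tag{3}
$$

Under $\xi+\delta$, the sample is an affine image of $X_i(\Gamma_{M+1}/\Gamma_i)^\delta$. The ratios of its first $M$ terms to the next one form a Pareto sample, independent of $(\Gamma_i)_{i>M}$. Changing the index of that sample to $\xi$ costs $O(M\delta)$ in total variation. It is therefore enough to compare $X$ with
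$$
X_i'=X_i\ \ (i\le M+1),\qquad X_i'=X_i(\Gamma_{M+1}/\Gamma_i)^\delta\ \ (i>M+1).
$$

Condition on values of $(\Gamma_i)_{i>M}$ compatible with $\mathcal G$. Put $S=(\sum_{i\le M}X_i,\sum_{i\le M}X_i^2)$, and let $\mathcal K$ be the set of values of $S$ compatible with $\mathcal G$. Since $X_{M+1}\asymp M^{-\xi}$, Lemma 1 applies to maps of $S$ whose displacement is $(o(w_1),o(w_2))$.

For a rank $L\ge M$, let $X''=\tau X'$ with $\tau=(\Gamma_{L+1}/\Gamma_{M+1})^\delta=1+o(1)$. Then $X''$ has the same CV-plot as $X'$, and $X''_{L+1}=X_{L+1}$. Also $X_i''/X_i=1+O(\delta\log(eL/i))$ for $i\le L$. Hence, on $\mathcal K$,
$$
|B_L''-B_L|\le C\delta h_L(\xi),\qquad|A_L''-A_L|\le C\delta h_L(2\xi).\tag{4}
$$
The pairs $(B_L,A_L)$ and $(B_L'',A_L'')$ are affine functions $\Theta(S)$ and $\Theta''(S)$, with linear parts
$$
(S_1,\ S_2-2X_{L+1}S_1)\qquad\text{and}\qquad(\tau S_1,\ \tau^2S_2-2\tau X_{L+1}S_1).
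$$

*Step 2: one threshold.* Let $L$ be the rank. If $L\le M$, the readings of $X$ and $X'$ coincide. Otherwise put
$$
\Phi(S)=\Big(S_1,\ S_2+\tau^{-2}\big\{A_L(B_L''/B_L)^2-A_L''\big\}\Big).
$$
The reading of $X''$ at $\Phi(S)$ equals the reading of $X$ at $S$. For fixed $S_1$ the map is affine in $S_2$, with slope $(B_L''/(\tau B_L))^2\to1$, so it is injective. By (2) and (4), its displacement is at most
$$
C\delta\{g_L(2\xi)h_L(\xi)/g_L(\xi)+h_L(2\xi)\}\le C\delta h_n(2\xi)=o(w_2).
$$
Here we used that $h_L/g_L$, a weighted mean of $\log(eL/i)$, increases with its argument. Lemma 1 now shows that every set of readings has, under $X'$, at least its probability under $X$ minus $\Pr(\mathcal G^c)+o(1)$. Letting $C_0\to\infty$ proves the result.

If $\xi>1$, choose $M\to\infty$ with $M\delta\to0$ and take $\tau=1$. Then $|X_i'-X_i|\le C\delta i^{-\xi}\log(ei)$. Both differences in (4) are thus $O(\delta)$, while $A_L\asymp B_L\asymp1$. The same map applies.

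*Step 3: two ranks $M\le L<K$.* Put $\Delta=X_{L+1}-X_{K+1}$ and
$$
\beta=L\Delta+\sum_{L<i\le K}(X_i-X_{K+1}),\qquad\alpha=L\Delta^2+\sum_{L<i\le K}(X_i-X_{K+1})^2 .
$$
Then $B_K=B_L+\beta$ and $A_K=A_L+2\Delta B_L+\alpha$. The two readings are equivalent to $B_L^2/A_L$ together with
$$
R=\log\frac{B_K^2/A_K}{B_L^2/A_L}=2\log(1+x)-\log(1+y+z),
$$
where $x=\beta/B_L$, $y=2\Delta B_L/A_L$ and $z=\alpha/A_L$.

Write $s=y+z$. We have $\beta\ge L\Delta$, $\alpha\le\beta\Delta$, $\Delta\le CL^{-\xi}$ and $\alpha\le Cg_n(2\xi)$. Since $\xi\ge1/2$, (2) gives, uniformly in $L$ and $K$,
$$
\frac sx\le\frac{2B_L^2}{LA_L}+\frac{\Delta B_L}{A_L}\to0,\qquad s\le C.\tag{5}
$$
The dilation $(B_L,A_L)\mapsto(tB_L,t^2A_L)$ preserves $cv_L$, and along it
$$
-\frac{dR}{d\log t}=\frac{2x}{1+x}-\frac{y+2z}{1+s}\ge\frac{2(x-s)}{(1+x)(1+s)}.\tag{6}
$$
The ratio $s/x$ is monotone in $t$. On each orbit, therefore, $\{s<x\}$ is an interval on which $R$ is strictly decreasing. So the two readings determine $S$ within $\mathcal K$. By (5), the derivative (6) has order $x/(1+x)$ on $\mathcal K$, and it keeps this order when $x,y,z$ are multiplied by factors near one.

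Let $\eta=\delta\log(eK/L)$. For $i>L$, we obtain $X_i''$ from $X_i$ by the map $u\mapsto X_{L+1}(u/X_{L+1})^{1+\delta/\xi}$. Its derivative on $[X_{K+1},X_{L+1}]$ is $e^{O(\eta)}$. Hence $\Delta,\beta,\alpha$ all change by factors $e^{O(\eta)}$.

Let $R''$ be the function $R$ computed with these new values. At a given $(B_L,A_L)$ it differs from $R$ by $O(\eta x/(1+x))$. By (6) and the implicit function theorem, there is a smooth $\lambda=\lambda(B_L,A_L)=e^{O(\eta)}$ such that
$$
R''(\lambda B_L,\lambda^2A_L)=R(B_L,A_L).
$$
Differentiating along the dilation shows that $1+d\log\lambda/d\log t$ is the ratio of the two corresponding values of (6). Each of the two terms in (6) changes by $O(\eta x/(1+x))$, so this ratio is $1+O(\eta)$. The map $\Lambda(B_L,A_L)=(\lambda B_L,\lambda^2A_L)$ therefore has Jacobian determinant $\lambda^3(1+O(\eta))$.

Put $\Phi=(\Theta'')^{-1}\circ\Lambda\circ\Theta$. Both readings of $X''$ at $\Phi(S)$ equal those of $X$ at $S$, so $\Phi$ is injective on $\mathcal K$. Its Jacobian determinant tends to one. From (2), (4) and $\eta g_L\le\delta h_n$, its displacement is
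$$
\big(O(\delta h_n(\xi)),\ O(\delta h_n(2\xi)+M^{-\xi}\delta h_n(\xi))\big).
$$
This is $(o(w_1),o(w_2))$ by (3), because $M^{-\xi}w_1\le w_2$.

*Step 4: two ranks $L<K$ with $L<M$.* If $K\le M$, the identity map preserves both readings. Otherwise take the function $\lambda$ of Step 3 for the ranks $M,K$, for which $\tau=1$. Multiply all the excesses $X_i-X_{M+1}$, $i\le M$, by $\lambda$.

This map of $\mathbb R^M$ leaves $cv_L$ unchanged and restores $cv_K$. It is injective on the configurations compatible with $\mathcal G$, since it preserves directions and $\Lambda$ is injective. Its Jacobian determinant is $\lambda^M(1+O(\eta))$. The density $f$ of one excess has $|uf'(u)/f(u)|\le1+1/\xi$. Hence the probability of the image of a set is at least $e^{-CM\delta\log n}=1-o(1)$ times that of the set.

*Step 5: sequential choice.* Let the first rank be $k$ and the second be $l(cv_k)$, which we may assume differs from $k$. Fix a Borel set $\mathcal E$ of pairs of readings. For each $l$, consider the configurations compatible with $\mathcal G$ whose readings under $X$ select $l$ and fall in $\mathcal E$. The map constructed for the ranks $k,l$ sends them to configurations whose readings under $X'$ select $l$ and fall in $\mathcal E$. The images for different $l$ are therefore disjoint.

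The maps with $\min(k,l)\ge M$ thus form a single injective, piecewise $C^1$ map of $S$, to which Lemma 1 applies once. For the other values of $l$ we add the multiplicative bounds of Step 4. All estimates are uniform, so the probability of $\mathcal E$ under $X'$ is at least its probability under $X$ minus $\Pr(\mathcal G^c)+o(1)$. Let $C_0\to\infty$. ∎

**Corollary 3.** *For every $d$ and $\xi$ there is $\epsilon>0$ such that, for all large $n$, every estimator $\hat\xi$ based on a $d$-threshold procedure satisfies*
$$
\max_{\gamma\in\{\xi,\ \xi+2\epsilon/r_n\}}\Pr\nolimits_{\mathrm{GPD}(\gamma,1)}\{r_n|\hat\xi-\gamma|\ge\epsilon\}\ge1/4 .
$$

*Proof.* For small enough $\epsilon$, the distance between these two hypotheses is eventually at most $1/2$ for all procedures. Otherwise a diagonal sequence would contradict Theorem 2. Le Cam's two-point argument then gives the result. ∎

## 3. Estimators and a multiple threshold test

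### 3.1. The estimating equations

Put $v_k=cv_k^2/k$ and $V_k=v_kB_k^2$, the sum of squared deviations of the $k$ largest observations from their mean. The updating formula for such sums [14] reads $V_{j+1}=V_j+B_j^2/(j(j+1))$. Hence, for $l<k$,
$$
v_k=\sum_{j=l}^{k-1}\omega_j\Big(\frac{B_j}{B_k}\Big)^2,\qquad\omega_j=\frac1{j(j+1)}+v_l1_{\{j=l\}}.\tag{7}
$$

Under the GPD, the increments $B_j-B_{j-1}=j(X_j-X_{j+1})$ behave like $j^{-\xi}$ times exponential variables, as in the regression models of [12]. We therefore compare
$$
G_j^*=\frac{B_k-B_j}{B_k-B_l}\qquad\text{with}\qquad G_j(\gamma)=\frac{g_k(\gamma)-g_j(\gamma)}{g_k(\gamma)-g_l(\gamma)},\qquad l\le j<k .
$$
For the block $(l,k)$, let $x(\gamma)$ be the solution $x>0$ of
$$
\sum_{j=l}^{k-1}\omega_j\{1-xG_j(\gamma)\}_+^2=v_k.\tag{8}
$$
It exists and is unique because $0<v_k<\sum\omega_j$. It depends on the data only through $cv_k$ and $cv_l$. With $G^*$ in place of $G(\gamma)$, the solution would be $x^*=1-B_l/B_k$, by (7).

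Each $G_j(\gamma)$ is nonincreasing in $\gamma$ and tends to 1 as $\gamma\to-\infty$. So $x(\gamma)$ is continuous and nondecreasing, and $x(-\infty)<1$.

Fix $0<p<1$ and put $k_r=\lfloor p^rk\rfloor$, with $k$ large enough that the ranks used are distinct and positive. Let $x_0,x_1$ be the functions $x$ for the blocks $(k_1,k_0)$ and $(k_2,k_1)$. The estimators $\hat\xi_1,\hat\xi_2,\hat\xi_3$ are respectively the roots in $\gamma$ of
$$
v_k=v^*(\gamma):=\sum_{j<k}\frac{\{g_j(\gamma)/g_k(\gamma)\}^2}{j(j+1)},\tag{9}
$$
$$
x_0(\gamma)=y(\gamma):=1-g_{k_1}(\gamma)/g_{k_0}(\gamma),\tag{10}
$$
$$
\frac1{x_0(\gamma)}-1=\frac1{x_1(\gamma)}\,\frac{g_{k_1}(\gamma)-g_{k_2}(\gamma)}{g_{k_0}(\gamma)-g_{k_1}(\gamma)}.\tag{11}
$$

Each equation has exactly one root for every sample without ties. For (9), $v^*$ increases from $0$ to $1-1/k$, and $v_k$ lies between these values. For (10), $y$ decreases from 1 to 0.

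For (11), the left side is nonincreasing and is positive near $-\infty$. The right side is the reciprocal of
$$
q(\gamma)\sum_{k_1<i\le k_0}(i/k_1)^{-\gamma},\qquad q(\gamma)=x_1(\gamma)\Big/\sum_{k_2<i\le k_1}(i/k_1)^{-\gamma}.
$$
In (8) for the second block, $q$ multiplies the sums $\sum_{j<i\le k_1}(i/k_1)^{-\gamma}$. These are nondecreasing in $\gamma$, so $q$ is nonincreasing. Thus the right side of (11) increases from 0 to $\infty$. On bounded sets of $\gamma$, its logarithm has slope at least some $c>0$ that does not depend on the data or on large $k$.

The next result is deterministic, and its constants do not depend on $v_l$. This is what removes the moment conditions.

**Lemma 4.** *Suppose that $l/k\to p$, that $\gamma$ is bounded and that $x^*\le1-c$. If $\epsilon=\max_j|G_j(\gamma)-G_j^*|$ is small, then $x(\gamma)=x^*(1+O(\epsilon))$.*

*Proof.* Put $b_j^*=1-x^*G_j^*$ and $b_j=1-x^*(1+t)G_j(\gamma)$, with $|t|\le c/2$. Both lie in $[c/2,1]$. By (7),
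$$
\sum\omega_jb_j^2-v_k=-x^*\sum\omega_j(b_j+b_j^*)\{tG_j(\gamma)+G_j(\gamma)-G_j^*\}.
$$
The $\omega_j$ decrease, so the first half of the block carries a fixed share of the weights $\omega_j(b_j+b_j^*)$. On that half $G_j(\gamma)$ is bounded below. The expression therefore changes sign between $t=-C\epsilon$ and $t=C\epsilon$. ∎

### 3.2. Three or more thresholds

If $F\in D(H_\xi)$, there is a positive function $a$ such that $(U(t/u)-U(t))/a(t)\to(u^{-\xi}-1)/\xi$ as $t\to\infty$. The bias condition is
$$
\sqrt k\,\Big\{\frac{U(n/(ku))-U(n/k)}{a(n/k)}-\frac{u^{-\xi}-1}{\xi}\Big\}\to0\quad\text{locally uniformly in }u>0.\tag{12}
$$
It holds under the usual second order condition when $\sqrt k$ times the second order rate at $n/k$ tends to zero, see [10, Section 2.3].

To describe the limit, let $\nu$ be the probability measure on $[p,1]$ proportional to
$$
p^{-\xi}\delta_p+(1-2\xi)_+u^{-1-\xi}\,du,
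$$
where $\delta_p$ is the unit mass at $p$. Put $\bar b=\int u^{(1-\xi)_+}d\nu$. Let $f_0$ and $f_1$ be the probability densities on $(0,1]$ proportional to
$$
t^{-\xi}\nu[p,t]\,1_{(p,1]}(t)\qquad\text{and}\qquad t^{-\xi}\big\{\nu[p,t/p]\,1_{(p^2,p]}(t)+(1-\bar b)1_{(p,1]}(t)\big\}.
$$
With $f=f_1-f_0$, define
$$
J(t)=\frac{f(t)-(1+\xi)\int_t^1f(s)s^{-1}ds}{\int_0^1f(s)\log(1/s)\,ds},\qquad0<t\le1.
$$
The denominator is positive, because $f$ has integral zero and changes sign once, from positive to negative.

**Theorem 5.** *Let $\xi\in\mathbb R$ and $k\to\infty$. Suppose either that $F$ is $\mathrm{GPD}(\xi,\psi)$ and $k\le n$, or that $F\in D(H_\xi)$ is continuous, $k/n\to0$ and (12) holds. Then*
$$
\sqrt k(\hat\xi_3-\xi)\overset d\to N\Big(0,\int_0^1J^2\Big).
$$

*Proof. Step 1: the increments.* After an affine change of the data,
$$
X_i=\{(\Gamma_i/k)^{-\xi}-1\}/\xi+o_P(k^{-1/2})
$$
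uniformly for $\epsilon k\le i\le k+1$, for every $\epsilon>0$. This follows from (12) and is exact for the GPD. We have $B_k-B_j=\sum_{j<i\le k}X_i+jX_{j+1}-kX_{k+1}$. Put
$$
\phi_0(u)=\int_u^1t^{-\xi}dt,\qquad\phi_1(u)=\int_u^1t^{-\xi}\log(1/t)\,dt.
$$
Donsker's theorem for $\Gamma_i$ gives
$$
(B_k-B_{\lfloor uk\rfloor})/k=\phi_0(u)+k^{-1/2}Z_k(u),\tag{13}
$$
where $Z_k$ converges weakly, in the uniform norm on $[\epsilon,1]$, to
$$
Z(u)=\int_u^1t^{-\xi}\{dW(t)-(1+\xi)t^{-1}W(t)\,dt\}.
$$
Here $W$ is a standard Brownian motion.

*Step 2: the weights.* We claim that, in probability,
$$
B_{\lfloor uk\rfloor}/B_k\to u^{(1-\xi)_+},\qquad cv_k^2\to1/(1-2\xi)_+\in(0,\infty].\tag{14}
$$
For every $\epsilon'>0$, the Potter-type inequality $(U(tx)-U(t))/a(t)\le Cx^{\xi_++\epsilon'}$ holds for $x\ge1$ and large $t$, see [10, Theorem B.2.18]. It gives $X_i-X_{k+1}\le C(k/i)^{\xi_++\epsilon'}$ on $\mathcal G$, which is immediate for the GPD.

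As $\epsilon\to0$, the ranks $i\le\epsilon k$ are therefore negligible in $B_k/k$ if $\xi<1$, and in $A_k/k$ if $\xi<1/2$. This gives $B_k/k\to1/(1-\xi)$ and $cv_k^2\to1/(1-2\xi)$ in the respective cases. If $\xi\ge1$, then $\phi_0(0+)=\infty$ and (13) gives $B_k/k\to\infty$. In both cases the first limit in (14) follows from (13). If $\xi\ge1/2$, then (7) gives
$$
cv_k^2\ge\int_\epsilon^1u^{2(1-\xi)_+-2}du+o_P(1),
$$
and the integral diverges as $\epsilon\to0$. This proves (14). The same limits hold with $k_1$ or $k_2$ in place of $k$.

*Step 3: the rate.* By (13) and (14), Lemma 4 applies to both blocks at $\gamma=\xi$, with $\epsilon=O_P(k^{-1/2})$. Both sides of (11) at $\gamma=\xi$ therefore equal
$$
\frac{B_{k_1}}{B_{k_0}-B_{k_1}}\{1+O_P(k^{-1/2})\}.
$$
The left side is nonincreasing and the logarithm of the right side has slope at least $c$. Hence $\hat\xi_3-\xi=O_P(k^{-1/2})$.

*Step 4: linearization.* Define
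$$
\hat B_j=B_k-\kappa\sum_{j<i\le k}(i/k)^{-\hat\xi_3},
$$
with $\kappa$ chosen so that $\hat B_{k_1}=(1-x_0(\hat\xi_3))B_k$. By Lemma 4 and (13), $\kappa=1+O_P(k^{-1/2})$. Put $\zeta_0=\sqrt k(\kappa-1)$, $\zeta_1=\sqrt k(\hat\xi_3-\xi)$ and $e_j=\hat B_j-B_j$. Then, uniformly,
$$
k^{-1/2}e_{\lfloor uk\rfloor}=Z_k(u)-\zeta_0\phi_0(u)-\zeta_1\phi_1(u)+o_P(1).\tag{15}
$$

Equation (11) says that $\hat B_j/\hat B_{k_r}=1-x_r(\hat\xi_3)G_j(\hat\xi_3)$ on block $r$, for $r=0,1$. With probability tending to one these ratios are positive. Subtracting (7) from (8) then shows that two weighted means vanish: that of $e_j$ on the first block, and that of $e_j-e_{k_1}B_j/B_{k_1}$ on the second. The weights are $\omega_j(\hat B_j/\hat B_{k_r}+B_j/B_{k_r})$. By (14), after normalization they converge weakly to $\nu$ as measures in $u=j/k_r$.

Thus the right side of (15) is annihilated, up to $o_P(1)$, by the two functionals
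$$
\varphi\mapsto\int\varphi(u)\,d\nu(u),\qquad\varphi\mapsto\int\{\varphi(pu)-\varphi(p)u^{(1-\xi)_+}\}\,d\nu(u).
$$
For $\varphi(u)=\int_u^1t^{-\xi}dY(t)$, Fubini's theorem shows that these are positive multiples of $\int f_0\,dY$ and $\int f_1\,dY$. Any joint limit in distribution therefore satisfies
$$
\int f_r(t)\{dW(t)-(1+\xi)t^{-1}W(t)\,dt\}=\zeta_0+\zeta_1\int f_r(t)\log(1/t)\,dt,\qquad r=0,1 .
$$
Subtracting the two equations gives $\zeta_1=\int_0^1J\,dW$. ∎

Step 3 uses the $k_2$ largest observations only to keep $x^*$ away from 1 in each block. So the error remains $O_P(k^{-1/2})$ even if those observations are increased by arbitrary amounts.

Now take the geometric thresholds $k_0,\dots,k_m$ of [7], with $p$ and $m\ge3$ fixed. Let $\hat\xi^{(r)}$ be the estimator (11) computed from $k_r,k_{r+1},k_{r+2}$, and let $\hat{\boldsymbol\xi}=(\hat\xi^{(0)},\dots,\hat\xi^{(m-2)})'$. Put $J_r(t)=p^{-r}J(t/p^r)1_{\{t\le p^r\}}$ and $\Sigma(\xi)=(\int J_rJ_s)_{r,s}$.

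**Corollary 6.** *Under the assumptions of Theorem 5, for every real $\xi$,*
$$
T_m^*=k\min_\gamma\,(\hat{\boldsymbol\xi}-\gamma\mathbf 1)'\,\Sigma(\hat\xi^{(0)})^{-1}(\hat{\boldsymbol\xi}-\gamma\mathbf 1)\overset d\to\chi^2_{m-2}.
$$

*Proof.* The preceding proof gives $\sqrt k(\hat\xi^{(r)}-\xi)\to\int J_r\,dW$ jointly in $r$. The matrix $\Sigma$ is continuous in $\xi$.

The functions $f(\cdot/p^r)$ are linearly independent, since their supports have different left endpoints. The operator $\varphi\mapsto\varphi-(1+\xi)\int_\cdot^1\varphi(s)s^{-1}ds$ is injective, by Gronwall's inequality. Hence the $J_r$ are linearly independent and $\Sigma$ is invertible. The limit of $T_m^*$ is the squared norm of a standard normal vector in $\mathbb R^{m-1}$ after one direction has been projected out. ∎

### 3.3. Optimal rates

It remains to show that every entry of Table 1 is attained. For $X_i=(\Gamma_i^{-\xi}-1)/\xi$, put $D_i=i(X_i-X_{i+1})$, so that $B_j=\sum_{i\le j}D_i$.

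**Lemma 7.** *Uniformly for $\xi$ in a bounded set, and for any finite sequence of real weights $\theta_i$,*
$$
E\Big[\Big\{\sum\theta_i(i^\xi D_i-1)\Big\}^2;\ \mathcal G\Big]\le C\sum\theta_i^2 .
$$

*Proof.* We have $i^\xi D_i=\int_{\Gamma_i}^{\Gamma_{i+1}}(t/i)^{-\xi-1}dt$. With $Y_i=(1+\xi)(\Gamma_i-i)/i$, Taylor's formula gives
$$
i^\xi D_i-1=(E_{i+1}-1)(1-Y_i)-Y_i+\rho_i,\qquad E[\rho_i^2;\mathcal G]\le C/i^2 .
$$
The first terms are martingale differences with bounded variances. The weighted sum of the $Y_i$ is $(1+\xi)\sum_j(E_j-1)\sum_{i\ge j}\theta_i/i$, whose variance is at most $C\sum\theta_i^2$ by the dual form of Hardy's inequality. The remainders contribute at most $C\sum|\theta_i|/i\le C(\sum\theta_i^2)^{1/2}$ to the $L^2$ norm. ∎

**Theorem 8.** *Let $d\in\{1,2,3\}$ and $\xi\in\mathbb R$, excluding the case $d=1$, $\xi>1$. Take $k=n$. If the sample is from $\mathrm{GPD}(\xi_n,\psi)$ and $r_n(\xi_n-\xi)$ is bounded, then*
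$$
r_n(\hat\xi_d-\xi_n)=O_P(1).
$$

*Proof.* In all cases $r_n\ge c\log n$. So $i^{-\xi_n}\asymp i^{-\xi}$ for $i\le n$, and the two indices can be interchanged in orders of magnitude, including (2). The expansion (13) holds with $\xi_n$ in place of $\xi$, and (2) keeps $x^*$ away from 1. Step 3 of Theorem 5 therefore proves the case $d=3$.

Below, $m_I(\gamma)$ denotes the mean of $\log i$ over $i\in I$ with weights $i^{-\gamma}$.

*Two thresholds.* Write $l=k_1$. By Lemma 4, $x_0(\xi_n)=x^*(1+O_P(n^{-1/2}))$. Apply Lemma 7 to $B_n-B_l$ and to $B_n$, and use (2). This gives
$$
\log x_0(\xi_n)-\log y(\xi_n)=O_P\big(g_n(2\xi)^{1/2}/g_n(\xi)\big).
$$
Since $x_0$ is nondecreasing and $y$ is decreasing, the same bound holds for $\log y(\hat\xi_2)-\log y(\xi_n)$. For bounded $\gamma$,
$$
-(\log y)'=\frac{g_l}{g_n}\,(m_{(l,n]}-m_{[1,l]})\ge\frac{g_l}{g_n}\,(\log l-m_{[1,l]})\ge c\,\frac{h_n(\gamma)}{g_n(\gamma)}.
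$$
Fix $T$. For large $n$ and $|\gamma-\xi_n|\le T/r_n$, the last ratio is at least $c\,h_n(\xi)/g_n(\xi)$, with $c$ independent of $T$. Indeed, near $\xi<1$ it has order 1, near $\xi>1$ it has order $\log n$, and at $\xi=1$ the interval has length $o(1/\log n)$. The result follows from (1).

*One threshold, $\xi<1$.* Write $g_j=g_j(\xi_n)\asymp j^{1-\xi}$ and $V^*=\sum_{j<n}g_j^2/(j(j+1))$. On $\mathcal G$ we have $V_n\asymp V^*\asymp g_n(2\xi)$. Moreover,
$$
V_n-V^*=\sum_{j<n}\frac{2g_j(B_j-g_j)+(B_j-g_j)^2}{j(j+1)}=O_P\big(g_n(4\xi)^{1/2}\big).
$$
To see this, note that by Lemma 7 the quadratic terms have expectation at most $C\sum_jg_j(2\xi)/j^2\le Cg_n(4\xi)^{1/2}$ on $\mathcal G$. If $\xi>0$, the linear terms form a sum as in Lemma 7, with $\theta_i\le Ci^{-2\xi}$. If $\xi\le0$, bounding them one by one gives $C\sum_jj^{-1/2-2\xi}\asymp g_n(4\xi)^{1/2}$.

The relative error of $B_n$ is $O_P(g_n(2\xi)^{1/2}/g_n(\xi))$, which is of no larger order than that of $V_n$. Hence
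$$
\log v_n-\log v^*(\xi_n)=O_P\big(g_n(4\xi)^{1/2}/g_n(2\xi)\big).
$$
For $\gamma$ near $\xi$, the derivative $(\log v^*)'$ is twice a weighted mean of the nonnegative numbers $m_{[1,n]}-m_{[1,j]}=\log(n/j)+O(1)$. The weights have order $j^{-2\gamma}$. So the derivative is at least $c\,h_n(2\gamma)/g_n(2\gamma)$, and the argument ends as for two thresholds.

*One threshold, $\xi=1$.* On $\mathcal G$ we have $V_n\asymp1$ and $B_n\asymp\log n$, so $v_n\asymp\log^{-2}n$. Uniformly near $\gamma=1$, $v^*(\gamma)\asymp g_n(\gamma)^{-2}$. Finally,
$$
g_n(1+T/\log n)/\log n\to(1-e^{-T})/T,
$$
which tends to $0$ as $T\to\infty$ and to $\infty$ as $T\to-\infty$. Since $v^*$ is increasing, $(\hat\xi_1-1)\log n=O_P(1)$. ∎

Corollary 3 and Theorem 8 together establish Table 1.

## 4. The Danish fire insurance data

Del Castillo and Padilla [7] report maximum likelihood estimates of $0.50$ for the 109 largest Danish fire losses and $0.68$ for the 951 largest. We do not reanalyse the data, but these values show what is at stake.

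For a GPD with $\xi=0.68$, no use of one point of the untransformed plot has a locally uniform error of smaller order than $1/\log n$. No use of two points improves on $n^{-0.32}$, wherever the thresholds are placed. Three points give $n^{-1/2}$, and four already give the test of Corollary 6. The transformation in [7] is not subject to these lower bounds, because it relies on a preliminary fit that uses more of the sample than the plotted points.

The three-point estimator is optimal in rate but is not efficient. For $\xi=1/2$ and $p=1/4$,
$$
J(t)\log4=\begin{cases}-9,&0<t\le1/16,\\ 15-4t^{-1/2},&1/16<t\le1/4,\\ 2t^{-1/2}-3,&1/4<t\le1.\end{cases}
$$
The asymptotic variance is then $(20\log4-18)/\log^24\approx5.06$, against $2.25$ for maximum likelihood. With 109 exceedances this corresponds to a standard error of about $0.22$ instead of $0.14$. It is obtained from three coefficients of variation of a distribution whose variance is infinite.
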